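# Existence results for hemivariational-like inequality problems with non-affine kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existence theorems for variational-like and hemivariational-like inequalities in infinite dimensions usually ask the kernel $\beta(v,u)$ to be affine in $v$ and weakly continuous in $u$. We drop both requirements, and also the convexity of the constraint set. We ask instead that every convex combination of the fields $\beta(w,\cdot)$ vanish somewhere on that set. Under this condition we solve the variational-like problem for all jointly monotone, invex, coercive and upper semicontinuous data, for two classes of kernels. The first consists of kernels on a reflexive space that are Lipschitz in $u$ and obey a uniform error bound. The second consists of continuous kernels that act pointwise in $L^2$, have size comparable to $|v-u|$, and make the identity strongly monotone. For Lipschitz kernels on a Hilbert space whose sections are strongly monotone with respect to the kernel, the condition is also necessary. We deduce a Minty–Browder theorem for skew kernels in two subclasses. A compact Clarke term with bounded gradient is admitted if the kernel is skew and the monotonicity is uniform in the compact variable. Examples show that neither the error bound nor this uniformity can be omitted.

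**Key Words:** Hemivariational-like inequality, Non-affine kernel, Invexity, Joint monotonicity, Barycenter, Young measure.

**2020 Mathematics Subject Classification:** Primary 49J40, 47H05; Secondary 47J20.

## 1 Introduction

The theorem of Hartman and Stampacchia [1], built on Minty's method [2], solves monotone variational inequalities on bounded closed convex subsets of a reflexive space. It has been extended in two directions. Panagiotopoulos [3] added a nonconvex superpotential, which led to hemivariational inequalities (see [4]). Following Hanson's invex functions [5], Parida et al. [6] replaced the direction $v-u$ by a kernel $\beta(v,u)$, which led to variational-like inequalities. Mahalik, Nahak and Agarwal [7] recently combined both extensions with the joint monotonicity of Noor and Oettli [8].

Let $E$ be a real reflexive Banach space and let $C\subset E$ be nonempty and closed. Let $A:C\to2^{E^*}$, $T:E^*\times C\times C\to\mathbb R$ and $\beta:C\times C\to E$ be given. Let $\gamma$ be a compact linear operator from $E$ into a Banach space $F$, and let $J:F\to\mathbb R$ be locally Lipschitz. The generalized hemivariational-like inequality problem of [7] reads

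$$\text{GHLIP}\quad\begin{cases}\text{find } u\in C \text{ and } u^*\in A(u)\text{ such that}\\ T(u^*,u,v)+J^\circ(\gamma u;\gamma\beta(v,u))\ge0\quad\forall v\in C.\end{cases}\tag{1.1}$$

A real-valued monotone perturbation $\mu(u,v)$ can be absorbed into $T$, so we do not display it. The following cases motivate our work.

(i) If $J=0$, we obtain the variational-like problem: find $u\in C$ and $u^*\in A(u)$ such that
$$T(u^*,u,v)\ge0\quad\forall v\in C.\tag{1.2}$$
For $T=\langle u^*,\beta(v,u)\rangle$, this is the problem of [6, 9–11].

(ii) If $T=\langle u^*,\beta(v,u)\rangle+\rho(v)-\rho(u)$, then (1.1) is the variational-hemivariational-like inequality of [12].

(iii) If $C=E$ and $\beta(v,u)=\phi(v-u)$, then (i) contains equations for Browder's $\phi$-accretive operators. Their surjectivity is known in the strongly $\phi$-accretive, locally Lipschitz case. For the duality map it is also known under weaker continuity assumptions [13, 14].

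(iv) If $\beta(v,u)=\exp_u^{-1}v$, then (i) concerns monotone vector fields on a manifold. See [15] for finite-dimensional Hadamard manifolds and [16] for partial results in Hadamard spaces.

The kernel was introduced to reach nonconvex problems, but the infinite-dimensional theory has kept most of the convexity. In [7], $\beta$ is affine in its first argument and weakly continuous in its second. The other theorems for general kernels that we know, such as [9–12], impose a convexity condition of some kind on $v\mapsto\langle u^*,\beta(v,u)\rangle$ in order to apply the KKM lemma. In the theory of maximal $\eta$-monotone operators [17], where $\eta$ is the kernel and need not be affine, the surjectivity of $I+\lambda A$ is part of the definition.

We show that affinity can be replaced by the existence of barycenters. Call $C$ *$\beta$-convex* if every convex combination $\sum_i\lambda_i\beta(w_i,\cdot)$ has a zero in $C$. For $\beta(v,u)=v-u$, this is ordinary convexity. Assume that $(T,A)$ is jointly monotone, invex, coercive and upper semicontinuous, in the sense of condition (H) below. Our results are as follows.

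- Problem (1.2) is solvable on every closed $\beta$-convex set, provided that $\beta$ is Lipschitz in its second argument and satisfies a uniform error bound (Theorem 3.1). No continuity is required in the first argument.
- For Lipschitz kernels on a Hilbert space with strongly $\beta$-monotone sections, $\beta$-convexity is necessary and sufficient (Theorem 3.2).
- For continuous kernels acting pointwise in $L^2$, neither the Lipschitz condition nor the error bound is needed. It suffices that barycenters exist pointwise, that the kernel have size comparable to $|v-u|$, and that the identity be strongly monotone for it (Theorem 4.1). For skew pointwise kernels, the surjectivity postulated in [17] thereby becomes a theorem for all demicontinuous $\beta$-monotone operators on $L^2$ (Corollary 4.1).
- In both settings (1.1) is solvable if $\beta$ is skew, the monotonicity is uniform in $\gamma u$, and $\partial J$ is bounded on $\gamma(C)$ (Theorem 5.1).

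These theorems do not contain those of [7], where the affine kernel may be degenerate and hemicontinuity suffices.

The usual proof is unavailable. Minty's finite intersection lemma (see [18]) fails for kernels arbitrarily close to $v-u$ (Example 3.1). We therefore solve the Minty problem in mixed strategies, which requires no convexity, and then show that a barycenter of the mixed solution is a true solution.

Several ingredients have precedents. Mixed strategies occur in the classical proofs of the monotone extension theorem. For the kernel in (iv), our barycenter is the Riemannian center of mass [19]. Its limiting form resembles the asymptotic centers of fixed point theory [20, 21]. The regularization in Section 4 follows Browder [22], and the exchange of limits there is in the spirit of Krivine and Maurey [23].

Section 2 collects definitions and tools. Section 3 treats regular kernels, and Section 4 treats pointwise kernels. Section 5 adds the Clarke term, and Section 6 concludes.

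## 2 Preliminaries and Mathematical Backgrounds

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $\mathrm{Gr}(A)$ for the graph of $A$. Every kernel below is continuous in its second argument and satisfies
$$\|\beta(v,u)\|\le L\|v-u\|\quad\forall u,v\in C\tag{2.1}$$
for some $L>0$. It is *skew* if $\beta(u,v)=-\beta(v,u)$.

**Definition 2.1.** An *average* of $\beta$ is a map $\Psi=\sum_{i=1}^n\lambda_i\beta(w_i,\cdot):C\to E$ with $w_i\in C$, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. The convex set of all averages is denoted by $\mathcal V_0$. A set $S\subset C$ is *$\beta$-convex* if every average with all $w_i\in S$ has a zero in $S$.

**Definition 2.2.** The kernel $\beta$ is *regular* if $\beta(u,u)=0$ and there are $L,M>0$ such that, for all $u,v,w\in C$ and $\Psi\in\mathcal V_0$:

- (R1) $\|\beta(w,u)-\beta(w,v)\|\le L\|u-v\|$;
- (R2) $\|u-v\|\le M(\|\Psi(u)\|+\|\Psi(v)\|)$.

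If $\Psi$ has a zero, (R2) is an error bound for that zero. Every regular kernel satisfies (2.1).

**Definition 2.3.** The pair $(T,A)$ satisfies *condition (H)* if the following hold.

- (H1) Each $A(u)$ is nonempty and convex. If $u_n\to u$ in $C$ and $u_n^*\in A(u_n)$, then a subsequence of $(u_n^*)$ converges weakly to an element of $A(u)$.
- (H2) $T(\cdot,u,v)$ is concave on $A(u)$. If $u_n\to u$ and $u_n^*\rightharpoonup u^*$, with all pairs in $\mathrm{Gr}(A)$, then $\limsup_nT(u_n^*,u_n,v)\le T(u^*,u,v)$ for each $v\in C$.
- (H3) (Joint monotonicity.) $T(u^*,u,v)+T(v^*,v,u)\le0$ for all $(u,u^*),(v,v^*)\in\mathrm{Gr}(A)$.
- (H4) (Invexity.) For each $(u,u^*)\in\mathrm{Gr}(A)$ there is $a\in E^*$ with $T(u^*,u,v)\ge\langle a,\beta(v,u)\rangle$ for all $v\in C$.
- (H5) (Coercivity.) Either $C$ is bounded, or there is $v_0\in C$ with $\sup_{u^*\in A(u)}T(u^*,u,v_0)/\|u\|\to-\infty$ as $\|u\|\to\infty$.

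When $C$ is bounded, $v_0$ denotes any point of $C$. For a pair satisfying (H1) and (H4), we fix $\sigma(u)\in A(u)$ and $a(u)\in E^*$ such that
$$G(u,v):=T(\sigma(u),u,v)\ge\langle a(u),\beta(v,u)\rangle\quad\forall u,v\in C.\tag{2.2}$$
These choices need not be continuous or bounded.

**Remark 2.1.** Let $A$ be single-valued and demicontinuous, and let $T=\langle u^*,\beta(v,u)\rangle+\rho(v)-\rho(u)$, where $\rho$ is real-valued, lower semicontinuous and $\beta$-invex. Then (H1), (H2) and (H4) hold. Condition (H3) says that $A$ is *$\beta$-monotone*:
$$\langle Au,\beta(v,u)\rangle+\langle Av,\beta(u,v)\rangle\le0.$$

**Remark 2.2.** Consider the inequality
$$T(u^*,u,v)+T(v^*,v,u)\le-\kappa\|u-v\|^2\quad\text{on }\mathrm{Gr}(A).\tag{2.3}$$
For $\kappa=0$ this is (H3). For $\kappa>0$ we speak of *strong* monotonicity. In that case (H5) is automatic, because (2.1) and (2.2) give
$$T(u^*,u,v_0)\le-\kappa\|u-v_0\|^2+L\|a(v_0)\|\,\|u-v_0\|.$$

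From [24] we recall that $\partial J(y)$ is nonempty, convex and locally bounded, that $J^\circ(y;h)=\max_{\zeta\in\partial J(y)}\langle\zeta,h\rangle$, and that $J^\circ$ is upper semicontinuous. Clarke's tangent cone $T_C(u)$ is closed and convex. A vector $h$ belongs to it if and only if, whenever $u_n\to u$ in $C$ and $t_n\downarrow0$, there are $h_n\to h$ with $u_n+t_nh_n\in C$.

**Lemma 2.1.** ([25]) Let $f_1,\dots,f_n$ be concave upper semicontinuous real functions on a nonempty compact convex set $X$. If $\max_X\sum_i\lambda_if_i\ge0$ for every probability vector $\lambda$, then some $x\in X$ satisfies $f_i(x)\ge0$ for all $i$.

In particular, for every antisymmetric matrix $S$ there is a probability vector $\lambda$ with $S\lambda\le0$. To see this, take $X$ to be the simplex and $f_i(x)=-(Sx)_i$.

**Lemma 2.2.** ([26]) Let $Z$ be a nonempty compact convex subset of a locally convex Hausdorff space. Every map $Z\to2^Z$ with nonempty convex values and closed graph has a fixed point.

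Let $\Gamma\subset\mathbb R^N$ be bounded and open, and let $K\subset\mathbb R^k$ be closed. A *Young measure* is a measurable family $\nu=(\nu_x)_{x\in\Gamma}$ of probability measures on $K$. We write $\nu(f)=\int_\Gamma\int_Kf(x,s)\,d\nu_x(s)\,dx$.

**Lemma 2.3.** ([27]) Let $(\nu^\alpha)$ be a net of Young measures with $\sup_\alpha\nu^\alpha(|s|^2)<\infty$. Then there are a subnet (a subsequence, in the case of a sequence) and a Young measure $\nu$ such that
$$\nu(f)\le\liminf_\alpha\nu^\alpha(f)\tag{2.4}$$
for every Carathéodory function $f$ with $f(x,s)\ge-h(x)$ for some $h\in L^1(\Gamma)$.

Applying (2.4) to $\pm f+\epsilon|s|^2$ and letting $\epsilon\to0$, we also obtain
$$\nu^\alpha(f)\to\nu(f)\quad\text{if }|f(x,s)|\le h_1(x)+h_2(x)|s|,\ \ h_1\in L^1,\ h_2\in L^2.\tag{2.5}$$

**Lemma 2.4.** ([28, Chapter 8]) Let $\varphi:\Gamma\times K\to\mathbb R^k$ be a Carathéodory map such that $\varphi(x,\cdot)$ has a zero for almost every $x$. Then there is a measurable $u:\Gamma\to K$ with $\varphi(x,u(x))=0$ almost everywhere.

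## 3 Existence results with a regular kernel

The first two propositions hold for every kernel satisfying (2.1). The first solves the Minty problem in mixed strategies.

**Proposition 3.1.** *Let (H) and (2.3) hold, with $\kappa\ge0$. For every finite set $D\subset C$ containing $v_0$ there is a probability $\lambda_D$ on $D$ such that the average $\Psi_D=\sum_w\lambda_D(w)\beta(w,\cdot)$ satisfies*
$$\langle a(v),\Psi_D(v)\rangle+\frac\kappa2\sum_w\lambda_D(w)\|w-v\|^2\le0\quad\forall v\in D.\tag{3.1}$$
*Moreover, $\sum_w\lambda_D(w)\|w-v_0\|$ is bounded independently of $D$.*

*Proof.* Put $S(v,w)=G(v,w)-G(w,v)$. By Lemma 2.1, there is $\lambda_D$ with $\sum_w\lambda_D(w)S(v,w)\le0$ for all $v\in D$. By (2.2) and (2.3),
$$2\langle a(v),\beta(w,v)\rangle\le2G(v,w)\le S(v,w)-\kappa\|w-v\|^2.$$
Averaging over $w$ gives (3.1).

Let $c=L\|a(v_0)\|$. For every $w\in C$,
$$-G(w,v_0)\ge G(v_0,w)\ge-c\|w-v_0\|.$$
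By (H5), there is $R>0$ such that $-G(w,v_0)\ge(c+1)\|w-v_0\|$ whenever $w\in C$ and $\|w-v_0\|\ge R$. Hence
$$S(v_0,w)\ge\|w-v_0\|-(2c+1)R\quad\forall w\in C.$$
Averaging once more gives $\sum_w\lambda_D(w)\|w-v_0\|\le(2c+1)R$. $\square$

The second proposition replaces the line segment in Minty's argument by a path of barycenters.

**Proposition 3.2.** *Let (H) hold, let $u\in C$, and let $\Phi:C\to E$ satisfy*
$$\langle a(v),\Phi(v)\rangle\le0\quad\forall v\in C.\tag{3.2}$$
*Suppose that for every $\Psi\in\mathcal V_0$ there are $t_n\in(0,1)$ and $v_n\in C$ such that $v_n\to u$ and*
$$(1-t_n)\Phi(v_n)+t_n\Psi(v_n)=0.\tag{3.3}$$
*Then $u$ solves (1.2).*

*Proof.* Let $\Psi=\sum_i\lambda_i\beta(w_i,\cdot)$. From (2.2), (3.3) and (3.2),
$$\sum_i\lambda_iT(\sigma(v_n),v_n,w_i)\ge\langle a(v_n),\Psi(v_n)\rangle=-\frac{1-t_n}{t_n}\langle a(v_n),\Phi(v_n)\rangle\ge0.$$
By (H1) and (H2), some $u^*\in A(u)$ satisfies $\sum_i\lambda_iT(u^*,u,w_i)\ge0$.

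The set $A(u)$ is convex, and it is weakly compact by (H1). Each function $T(\cdot,u,w)$ is concave and norm upper semicontinuous on $A(u)$, hence weakly upper semicontinuous. By Lemma 2.1, the weakly compact sets
$$\{u^*\in A(u):T(u^*,u,w)\ge0\},\qquad w\in C,$$
have the finite intersection property. Any point of their intersection gives (1.2). $\square$

Let $\mathcal V$ be the closure of $\mathcal V_0$ among the maps $C\to E$, for the topology of pointwise weak convergence. The next lemma takes the place of weak compactness.

**Lemma 3.1.** *Let $\beta$ be regular and let $C$ be closed and $\beta$-convex. Then every $\Phi\in\mathcal V$ has a zero $u\in C$, and $\|v-u\|\le M\|\Phi(v)\|$ for all $v\in C$.*

*Proof.* The set $\mathcal V$ is convex. For $u,v\in C$, the set $\{(\Psi(u),\Psi(v)):\Psi\in\mathcal V_0\}$ is convex in $E\times E$, so its weak and strong closures agree. Thus every element of $\mathcal V$ can be approximated in norm, at any two given points, by an average. It follows that every element of $\mathcal V$ is $L$-Lipschitz and satisfies (R2). It remains to find a zero.

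Fix $\Phi\in\mathcal V$ and an integer $m\ge8LM$, and put $\eta=1/m$. We prove by induction on $j=0,\dots,m$ that
$$(1-j\eta)\Psi+j\eta\Phi\ \text{ has a zero for every }\Psi\in\mathcal V_0.\tag{3.4}$$
For $j=0$, this is the $\beta$-convexity of $C$. Assume (3.4) for some $j<m$. Fix $\Psi\in\mathcal V_0$ and put
$$\Lambda=(1-(j+1)\eta)\Psi+(j+1)\eta\Phi.$$
Let $v\in C$ with $\Lambda(v)\ne0$. Choose $\Psi'\in\mathcal V_0$ with $\eta\|\Psi'(v)-\Phi(v)\|\le\frac18\|\Lambda(v)\|$. The map
$$\Lambda'=\Lambda+\eta(\Psi'-\Phi)=(1-(j+1)\eta)\Psi+\eta\Psi'+j\eta\Phi$$
has the form appearing in (3.4), so it has a zero $v'$. By (R2),
$$\|v'-v\|\le M\|\Lambda'(v)\|\le\tfrac98M\|\Lambda(v)\|.$$
Since $\Phi-\Psi'$ is $2L$-Lipschitz,
$$\|\Lambda(v')\|=\eta\|\Phi(v')-\Psi'(v')\|\le\tfrac18\|\Lambda(v)\|+2\eta L\|v'-v\|\le\tfrac12\|\Lambda(v)\|.$$
Therefore $\inf_C\|\Lambda\|=0$. By (R2), a minimizing sequence is Cauchy, and its limit is a zero of $\Lambda$. This completes the induction. The case $j=m$ is the assertion. $\square$

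**Theorem 3.1.** *Let $E$ be reflexive, let $\beta$ be regular, and let $C$ be nonempty, closed and $\beta$-convex. If $(T,A)$ satisfies (H), then the solution set of (1.2) is nonempty, bounded, closed and $\beta$-convex.*

*Proof.* **Step 1.** Apply Proposition 3.1 with $\kappa=0$, and direct the sets $D$ by inclusion. By (2.1) and the moment bound, the net $(\Psi_D(v))$ is bounded for each $v$. By reflexivity and Tychonoff's theorem, a subnet of $(\Psi_D)$ converges pointwise weakly to some $\Phi\in\mathcal V$. Every $v$ eventually belongs to $D$, so $\Phi$ satisfies (3.2).

**Step 2.** Let $\Phi\in\mathcal V$ be any field satisfying (3.2), and let $u$ be its zero. For $\Psi\in\mathcal V_0$ and $t\in(0,1)$, Lemma 3.1 provides a zero $v_t$ of $(1-t)\Phi+t\Psi$, with
$$\|u-v_t\|\le M\|(1-t)\Phi(u)+t\Psi(u)\|=Mt\|\Psi(u)\|.$$
Thus $v_t\to u$ as $t\to0$. By Proposition 3.2, $u$ solves (1.2).

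**Step 3.** The solution set is bounded by (H5), and closed by (H1) and (H2). Let $u_1,\dots,u_n$ be solutions. By (2.2) and (H3), $\langle a(v),\beta(u_i,v)\rangle\le G(v,u_i)\le0$ for all $v$. Hence every average $\sum_i\lambda_i\beta(u_i,\cdot)$ satisfies (3.2). By Step 2, its zero is a solution. $\square$

The hypotheses can be checked without computing barycenters. The following argument is of Caristi's type [29].

**Corollary 3.1.** *Let $C$ be a nonempty closed subset of a reflexive space. Suppose that $\beta(u,u)=0$ and $\beta(w,u)\in T_C(u)$ for all $u,w\in C$. Suppose also that, for some $\tau>0$ and $q<1$, all the maps $u\mapsto u+\tau\beta(w,u)$ are $q$-Lipschitz on $C$. Then $\beta$ is regular and $C$ is $\beta$-convex. Consequently, (1.2) is solvable whenever (H) holds.*

*Proof.* For every average $\Psi$, the map $I+\tau\Psi$ is $q$-Lipschitz. This gives (R1) and (R2), with $L=(1+q)/\tau$ and $M=\tau/(1-q)$.

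Fix $\Psi$ and $0<\epsilon<(1-q)/\tau$. Ekeland's principle [28] yields $u\in C$ such that
$$\|\Psi(v)\|\ge\|\Psi(u)\|-\epsilon\|v-u\|\quad\forall v\in C.$$
Since $T_C(u)$ is convex, it contains $\Psi(u)$. So there are points $v_t=u+t\Psi(u)+o(t)$ in $C$, along a sequence $t\downarrow0$. Write
$$\tau\Psi(v_t)=\big[(I+\tau\Psi)(v_t)-(I+\tau\Psi)(u)\big]+\big[u+\tau\Psi(u)-v_t\big].$$
Then $\tau\|\Psi(v_t)\|\le(qt+\tau-t)\|\Psi(u)\|+o(t)$. Comparing the two estimates gives $\Psi(u)=0$. $\square$

**Remark 3.1.** If $C$ is *invex*, that is, $u+t\beta(w,u)\in C$ for all $t\in[0,1]$, then the tangency condition follows from the continuity of $\beta(w,\cdot)$. In a Hilbert space, the contraction condition holds with $\tau=\delta/L^2$ if (R1) holds and, for some $\delta>0$,
$$\langle\beta(w,u)-\beta(w,v),v-u\rangle\ge\delta\|u-v\|^2\quad\forall u,v,w\in C.\tag{3.5}$$

We next give a necessary and sufficient condition. Its hypothesis says that the sections $-\beta(w,\cdot)$ are themselves strongly $\beta$-monotone.

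**Theorem 3.2.** *Let $C$ be a nonempty closed subset of a Hilbert space $E$. Suppose that $\beta(u,u)=0$, that (R1) holds, and that for some $\delta>0$*
$$\langle\beta(w,u),\beta(v,u)\rangle+\langle\beta(w,v),\beta(u,v)\rangle\ge\delta\|u-v\|^2\quad\forall u,v,w\in C.\tag{3.6}$$
*Then the following are equivalent.*

*(a) Problem (1.2) is solvable for every pair satisfying (H).*

*(b) For every Lipschitz, strongly $\beta$-monotone $A:C\to E$, there is $u\in C$ with $\langle Au,\beta(v,u)\rangle\ge0$ for all $v\in C$.*

*(c) $C$ is $\beta$-convex.*

*Proof.* By Remarks 2.1 and 2.2, (a) implies (b). Averaging (3.6) over $w$ gives
$$\langle\Psi(u),\beta(v,u)\rangle+\langle\Psi(v),\beta(u,v)\rangle\ge\delta\|u-v\|^2\quad\forall\Psi\in\mathcal V_0.\tag{3.7}$$
Thus $A=-\Psi$ is Lipschitz and strongly $\beta$-monotone.

Assume (b), and let $\Psi=\sum_i\lambda_i\beta(w_i,\cdot)$. Some $u\in C$ satisfies $\langle\Psi(u),\beta(w_i,u)\rangle\le0$ for all $i$. Averaging yields $\|\Psi(u)\|^2\le0$, which proves (c).

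Finally, (3.7) and (2.1) give (R2) with $M=L/\delta$. So (c) implies (a) by Theorem 3.1. $\square$

**Remark 3.2.** Condition (3.6) holds for $\beta(v,u)=\phi(v)-\phi(u)$ with $\phi$ bi-Lipschitz. It also holds, with $\delta=2/9$, for every skew kernel such that
$$\|\beta(w,u)-\beta(w,v)-(v-u)\|\le\tfrac13\|v-u\|.$$

**Example 3.1** (Minty's lemma fails). Let $C=E=\mathbb C\cong\mathbb R^2$ and $0<\epsilon<1/4$. Put
$$\beta(v,u)=\phi(v-u),\qquad\phi(z)=\big(1+i\epsilon\sin^2(3\arg z)\big)z,\qquad\phi(0)=0.$$
The map $\phi-I$ is $4\epsilon$-Lipschitz, so Corollary 3.1 applies with $\tau=1$.

Let $u_j=e^{2\pi ij/3}$ and $u_j^*=(i-\epsilon)u_j$ for $j=0,1,2$. For $d=u_j-u_l$ we have $\phi(d)=(1+i\epsilon)d$, so $\langle u_j^*-u_l^*,\phi(d)\rangle=0$. The three pairs therefore form a $\beta$-monotone set.

Since $\phi$ is an odd, positively homogeneous homeomorphism, each Minty set $\{u:\langle u_j^*,\beta(u,u_j)\rangle\le0\}$ is a half-plane with $u_j$ on its boundary. At $u=u_j+e^{i\vartheta}u_j$, the defining function equals
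$$(1+\epsilon^2\sin^23\vartheta)\sin\vartheta-\epsilon\cos^23\vartheta\,\cos\vartheta.$$
This is negative at $0$ and positive at $\pi/6$, so it vanishes at some $\vartheta_0\in(0,\pi/6)$. The half-planes are thus $\{u:\langle ie^{i\vartheta_0}u_j,u-u_j\rangle\le0\}$. For every $u$, the three left-hand sides add up to $3\sin\vartheta_0>0$. Hence the three Minty sets have no common point.

**Example 3.2** ((R2) cannot be omitted). Let $C$ be the closed unit ball of $\ell^2$. Put $g(u)=\sum_{n\ge1}(1-1/n)u_n^2$ and $\beta(v,u)=(g(v)-g(u))e_1$. This kernel is skew and satisfies (R1). Since $g(C)=[0,1)$, the set $C$ is $\beta$-convex. For $A\equiv-e_1$ and $T=\langle u^*,\beta(v,u)\rangle$, condition (H) holds. A solution of (1.2) would maximize $g$ on $C$, which is impossible.

## 4 Existence results with a pointwise kernel

Let $\Gamma\subset\mathbb R^N$ be bounded and open, let $K\subset\mathbb R^k$ be nonempty and closed, and let $b:K\times K\to\mathbb R^k$ be continuous. In this section
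$$E=L^2(\Gamma,\mathbb R^k),\qquad C=\{u\in E:u(x)\in K\text{ a.e.}\},\qquad\beta(v,u)(x)=b(v(x),u(x)).\tag{4.1}$$
We assume that, for some $\delta,L>0$ and all $s,r\in K$:

- (P1) $\delta|s-r|\le|b(s,r)|\le L|s-r|$;
- (P2) $r\cdot b(s,r)+s\cdot b(r,s)\le-\delta|s-r|^2$;
- (P3) $K$ is $b$-convex.

By (P1), the kernel satisfies (2.1) and is continuous in its second argument. Condition (P2) says that the identity is strongly $b$-monotone. For skew $b$ it reads $b(s,r)\cdot(s-r)\ge\delta|s-r|^2$. Barycenters may now be non-unique and discontinuous, so Section 3 does not apply directly.

From (P1), (P2) and Young's inequality, there is $c=c(\delta,L)$ such that
$$r\cdot b(s,r)\le-\delta|s-r|^2+L|s|\,|s-r|\le-\frac\delta4|r|^2+c|s|^2.\tag{4.2}$$
For a probability measure $\pi$ on $K$ with finite second moment, put $\varphi_\pi(r)=\int b(s,r)\,d\pi(s)$. This field is continuous on $K$.

**Lemma 4.1.** *Let (P1) and (P2) hold.*

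*(a) If $K$ is convex and $b(s,r)\in T_K(r)$ for all $s,r\in K$, then (P3) holds. In particular, it holds for $K=\mathbb R^k$.*

*(b) If (P3) holds, then every $\varphi_\pi$ has a zero in $K$. Each zero $r$ satisfies $|r|^2\le\frac{4c}\delta\int|s|^2d\pi$.*

*Proof.* (a) Let $\pi$ be finitely supported. By (4.2), we can choose $R$ so large that $K$ meets the open ball of radius $R$ and $r\cdot\varphi_\pi(r)\le0$ for $|r|=R$. Let $P$ be the projection onto $K_R=K\cap\{|r|\le R\}$. Brouwer's theorem gives a fixed point $r$ of $P\circ(I+\varphi_\pi)$ in $K_R$.

Then $\varphi_\pi(r)$ is normal to $K_R$ at $r$. So $\varphi_\pi(r)=n+\xi r$, where $n$ is normal to $K$, $\xi\ge0$, and $\xi=0$ unless $|r|=R$. Since $\varphi_\pi(r)\in T_K(r)$,
$$|\varphi_\pi(r)|^2=n\cdot\varphi_\pi(r)+\xi\,r\cdot\varphi_\pi(r)\le0.$$

(b) The bound follows by integrating (4.2). Choose finitely supported $\pi_n$ that converge weakly to $\pi$ and have bounded second moments. Let $r_n$ be zeros of $\varphi_{\pi_n}$. They are bounded, so a subsequence converges to some $r\in K$. Along it, $b(\cdot,r_n)\to b(\cdot,r)$ locally uniformly, with a common linear growth bound. Hence $\varphi_\pi(r)=0$. $\square$

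**Theorem 4.1.** *In the setting (4.1), let $b$ be continuous and satisfy (P1)–(P3). Then (1.2) has a solution for every pair $(T,A)$ satisfying (H).*

*Proof.* **Step 1. The strongly monotone case.** Suppose that (2.3) holds with $\kappa>0$. Take $\lambda_D$ from Proposition 3.1, and define Young measures
$$\nu^D_x=\sum_w\lambda_D(w)\,\delta_{w(x)},$$
where $\delta_s$ is the Dirac mass at $s$. By (3.1) with $v=v_0$ and the first moment bound, their second moments are bounded. Let $\nu$ be a limit given by Lemma 2.3.

For $v\in C$, the integrand
$$f_v(x,s)=a(v)(x)\cdot b(s,v(x))+\frac\kappa2|s-v(x)|^2$$
is bounded below by the integrable function $-L^2|a(v)(x)|^2/(2\kappa)$. By (3.1), $\nu^D(f_v)\le0$ as soon as $v\in D$. So (2.4) gives
$$\int_\Gamma a(v)\cdot\varphi_{\nu_x}(v(x))\,dx+\frac\kappa2\int_\Gamma\int_K|s-v(x)|^2d\nu_x(s)\,dx\le0\quad\forall v\in C.\tag{4.3}$$
By Lemmas 4.1(b) and 2.4, there is $u\in C$ with $\varphi_{\nu_x}(u(x))=0$ almost everywhere. Taking $v=u$ in (4.3) shows that $\nu_x=\delta_{u(x)}$ almost everywhere. Now (4.3) shows that $\Phi=\beta(u,\cdot)$ satisfies (3.2).

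Let $\Psi=\sum_i\lambda_i\beta(w_i,\cdot)$ and $t\in(0,1)$. Apply the same two lemmas to the measures $(1-t)\delta_{u(x)}+t\sum_i\lambda_i\delta_{w_i(x)}$. We obtain $v_t\in C$ with $(1-t)\Phi(v_t)+t\Psi(v_t)=0$. By (P1),
$$(1-t)\delta|u-v_t|\le tL\Big(\sum_i\lambda_i|w_i-u|+|u-v_t|\Big)\quad\text{a.e.}$$
Hence $v_t\to u$ in $E$ as $t\to0$. By Proposition 3.2, $u$ solves (1.2).

**Step 2. Regularization.** Now let $(T,A)$ be any pair satisfying (H). Take $\epsilon_n\in(0,1]$ with $\epsilon_n\to0$. By (P2) and Remark 2.2, the trifunction $T(u^*,u,v)+\epsilon_n\langle u,\beta(v,u)\rangle$ satisfies (H), and (2.3) with $\kappa=\epsilon_n\delta$. Step 1 gives $(u_n,u_n^*)\in\mathrm{Gr}(A)$ such that
$$T(u_n^*,u_n,v)+\epsilon_n\langle u_n,\beta(v,u_n)\rangle\ge0\quad\forall v\in C.\tag{4.4}$$
Taking $v=v_0$ and using (4.2), we get $T(u_n^*,u_n,v_0)\ge-c\|v_0\|^2$. So $(u_n)$ is bounded by (H5). Passing to a subsequence, let $\nu$ be the limit of $(\delta_{u_n(x)})$ given by Lemma 2.3.

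Test the $n$-th inequality with $u_l$ and the $l$-th with $u_n$, and add. By (H3),
$$\epsilon_n\langle u_n,\beta(u_l,u_n)\rangle+\epsilon_l\langle u_l,\beta(u_n,u_l)\rangle\ge0.$$
Letting $l\to\infty$ and using (2.5), we obtain
$$\int_\Gamma u_n\cdot\varphi_{\nu_x}(u_n(x))\,dx\ge0\quad\forall n.\tag{4.5}$$

**Step 3. Strong convergence.** Put $f(x,r)=-r\cdot\varphi_{\nu_x}(r)-\frac\delta4|r|^2$. By (4.2), $f(x,r)\ge-c\int|s|^2d\nu_x$, and this lower bound is integrable. Thus (2.4) and (4.5) give
$$\nu(f)\le-\frac\delta4\limsup_n\|u_n\|^2.$$
On the other hand, symmetrizing in $s$ and $r$ and using (P2),
$$-\iint r\cdot b(s,r)\,d\nu_x(s)\,d\nu_x(r)\ge\frac\delta2\iint|s-r|^2d\nu_x(s)\,d\nu_x(r).$$
Combining these two inequalities, we find
$$\frac\delta2\int_\Gamma\iint|s-r|^2d\nu_x\,d\nu_x\,dx+\frac\delta4\Big(\limsup_n\|u_n\|^2-\nu(|r|^2)\Big)\le0.$$
The second term is nonnegative by (2.4), so both terms vanish. Hence $\nu_x=\delta_{u(x)}$ for some $u\in C$, and $\limsup_n\|u_n\|=\|u\|$. By (2.5), $u_n\rightharpoonup u$. Therefore $u_n\to u$ in $E$.

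By (H1), a subsequence of $(u_n^*)$ converges weakly to some $u^*\in A(u)$. By (H2), we may pass to the limit in (4.4) and obtain (1.2). $\square$

**Remark 4.1.** Let $K$ be a closed geodesic ball in a finite-dimensional Hadamard manifold, written in normal coordinates about its center $o$. Let $b(s,r)=\exp_r^{-1}s$. Then (P1) holds by compactness, and (P3) holds by Lemma 4.1(a). In these coordinates, the covector $r$ is the differential of $\frac12d(o,\cdot)^2$, and the strong convexity of this function gives (P2). So Theorem 4.1 covers monotone problems for $K$-valued maps. This contributes to the third research direction proposed in [7].

We now obtain a Minty–Browder theorem.

**Corollary 4.1.** *Let $\beta$ be a skew kernel on a Hilbert space $E$. Assume one of the following.*

*(a) $\beta$ satisfies (R1) and (3.5) with $C=E$.*

*(b) $\beta$ is given by (4.1) with $K=\mathbb R^k$, where $b$ is continuous, $|b(s,r)|\le L|s-r|$ and $b(s,r)\cdot(s-r)\ge\delta|s-r|^2$.*

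*Let $A:E\to E$ be demicontinuous, with $\langle Au-Av,\beta(u,v)\rangle\ge0$ for all $u,v$. Then $A+\epsilon I$ is bijective for every $\epsilon>0$. If $\langle Au,\beta(u,0)\rangle/\|u\|\to\infty$ as $\|u\|\to\infty$, then $A$ is surjective.*

*Proof.* In both cases $\langle\beta(v,u),v-u\rangle\ge\delta\|v-u\|^2$. Suppose first that $A$ satisfies the growth condition, and let $f\in E$. Since $\beta$ is skew, $T=\langle u^*-f,\beta(v,u)\rangle$ satisfies (H). By Corollary 3.1 or Theorem 4.1, there is a solution $u$ of (1.2). Put $g=Au-f$ and test with $v=u-g$. This gives
$$0\le\langle g,\beta(u-g,u)\rangle\le-\delta\|g\|^2,$$
so $Au=f$.

In general, $A+\epsilon I$ is strongly $\beta$-monotone. It is therefore injective, and it satisfies the growth condition by Remark 2.2. $\square$

## 5 Existence results with the Clarke term

**Theorem 5.1.** *Let the hypotheses of Theorem 3.1 or of Theorem 4.1 hold, and let $\beta$ be skew. Let $\gamma:E\to F$ be compact and linear, and let $J$ be locally Lipschitz with $\partial J$ bounded on $\gamma(C)$. The last condition is automatic if $C$ is bounded. Suppose that*
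$$T(u^*,u,v)+T(v^*,v,u)\le-\omega(\|\gamma u-\gamma v\|_F)\quad\text{on }\mathrm{Gr}(A),\tag{5.1}$$
*where $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing and positive on $(0,\infty)$. Then the solution set of GHLIP is nonempty and bounded.*

*Proof.* Let $Z\subset F^*$ be a closed ball containing $\partial J(\gamma(C))$, with the weak\* topology. For $\zeta\in Z$, put
$$T_\zeta(u^*,u,v)=T(u^*,u,v)+\langle\zeta,\gamma\beta(v,u)\rangle.$$
By skewness and (2.1), the pair $(T_\zeta,A)$ satisfies (H), and (H5) holds uniformly in $\zeta$. Hence (1.2) is solvable for each $T_\zeta$, and all these solutions lie in one bounded set $B$.

Let $u$ and $u'$ be solutions for $\zeta$ and $\zeta'$. Test each problem with the other solution and add. By (5.1),
$$\omega(\|\gamma u-\gamma u'\|_F)\le\langle\zeta-\zeta',\gamma\beta(u',u)\rangle\le L\,\mathrm{diam}(B)\,\|\gamma^*(\zeta-\zeta')\|.$$
So $y(\zeta):=\gamma u$ does not depend on the choice of the solution. Since $\gamma$ is compact, $\gamma^*$ is weak\*-to-norm continuous on $Z$. Hence $y:Z\to F$ is continuous.

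The map $\zeta\mapsto\partial J(y(\zeta))$ has nonempty convex values in $Z$. Its graph is closed because $J^\circ$ is upper semicontinuous. Lemma 2.2 gives $\zeta\in\partial J(y(\zeta))$. For a corresponding solution $u$ we have
$$\langle\zeta,\gamma\beta(v,u)\rangle\le J^\circ(\gamma u;\gamma\beta(v,u))\quad\forall v\in C,$$
so $u$ solves (1.1).

Finally, every solution of (1.1) satisfies $T(u^*,u,v_0)\ge-c'\|u-v_0\|$, with $c'$ independent of the solution. Boundedness follows from (H5). $\square$

For affine kernels, (5.1) is unnecessary [7]. For general kernels it cannot be omitted, even when $\gamma$ has rank one and $J$ is smooth and convex.

**Example 5.1.** Let $C=E=\mathbb R\times\ell^2(\mathbb Z)$. Put
$$\phi(r,x)=(r+\|x\|,x),\qquad\beta(v,u)=\phi(v)-\phi(u).$$
Since $\phi$ is a bi-Lipschitz bijection, $\beta$ is skew and regular, and $C$ is $\beta$-convex.

For $p\ne0$, let $g_n(p)=\max\{0,\,1-|n-\log_2|p||\}$ and $h(p)=g(p)/\|g(p)\|$. Put $h(0)=0$. Each coordinate $h_n$ is Lipschitz, with some constant $\ell_n$. Choose $c_n\in(0,1]$ with $\sum_nc_n\ell_n^2\le4$. Let $P$ be the projection onto the unit ball of $\ell^2(\mathbb Z)$, and define
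$$Q(p,x)=\Big(p,\ \big(c_n(x_n-h_n(p))\big)_n+x-Px\Big).$$
The map $Q$ is Lipschitz. It is monotone, because $I-P$ is monotone and the increments satisfy
$$(\Delta p)^2+\sum_nc_n\,\Delta x_n(\Delta x_n-\Delta h_n)\ge(\Delta p)^2-\frac14\sum_nc_n(\Delta h_n)^2\ge0.$$
Also $\langle Q(p,x),(p,x)\rangle\ge p^2+\|x\|^2-2\|x\|$. Thus $A=Q\circ\phi$ and $T=\langle u^*,\beta(v,u)\rangle$ satisfy (H).

Take $\gamma(r,x)=r$ and $J'(r)=\arctan(r+1)$. Since $\beta(\cdot,u)$ maps onto $E$, a solution $u=(r,x)$ of (1.1) would satisfy
$$Q(p,x)+(J'(r),0)=0,\qquad p=r+\|x\|.$$
The second component is strictly monotone in $x$ and vanishes at $x=h(p)$. So $x=h(p)$, and the first component becomes
$$p+\arctan\big(p+1-\|h(p)\|\big)=0.$$
For $p\ne0$ this reads $p+\arctan p=0$, and for $p=0$ it reads $\arctan1=0$. Both are impossible, so GHLIP has no solution.

## 6 Conclusions

For the two classes of kernels studied here, the Hartman–Stampacchia theorem needs neither affinity nor weak continuity of the kernel. What it uses is that finitely many weighted points have a barycenter in the constraint set. For regular kernels this suffices in every reflexive space, and under (3.6) it is also necessary in a Hilbert space. For pointwise kernels satisfying (P1) and (P2), the barycenters need not be unique or stable. A compact Clarke term with bounded gradient can be added for skew kernels under (5.1).

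The following questions remain open.

(i) Can (H1) and (H2) be weakened to continuity along line segments when $C$ is convex?

(ii) Does Theorem 4.1 extend to kernels that depend on gradients?

(iii) Can the finite games of Proposition 3.1 be turned into an algorithm with a dimension-free rate of convergence?
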